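# The prediction horizon of infinite joint species distribution models

Claude

*Autonomous unpublished manuscript*

## Abstract

Biodiversity surveys are used to predict how many new species further sampling would reveal. Without assumptions on species abundances, $n$ samples support consistent prediction for $m$ further samples only when $m=o(n\log n)$. Joint species distribution models bring in covariates, and it is natural to ask whether this moves the limit. This article shows that, in the hierarchical probit model of Stolf and Dunson, sampling along an environmental gradient moves it to $m=n^{o(\log n)}$ and no further. Species intercepts and residual correlations are arbitrary, subject to two moment bounds on the number of species per sample. We obtain the exact limit of the minimax risk across the transition, and attain it with a weighted average of sample richnesses. We also treat unknown hyperparameters and, for centred slopes on a transect, find the sharp exponent of the convergence rate. Without the gradient, or with a logistic link, the horizon is at most polynomial.

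## 1 Introduction

Surveys of highly diverse organisms do not exhaust the species list. A basic task is therefore to predict the number $\Delta_{m|n}$ of species that $m$ further samples would add to those found in the first $n$. For data without covariates, the feasible range of $m$ is well understood. The estimator of Good and Toulmin (1956) is accurate for $m\le n$. Orlitsky et al. (2016) and Valiant and Valiant (2016) extended the range to $m=o(n\log n)$, with error measured relative to $m$. This is optimal: when $m/n$ is large, every predictor has worst-case normalized mean square error at least of order $n^{-cn/m}$ (Orlitsky et al., 2016, Theorem 2). That bound is proved for Poisson counts, and so also holds for the presence indicators obtained by thresholding them.

Subsequent work has sharpened the rates (Polyanskiy and Wu, 2019), allowed dependent species within samples of bounded size (Eriksson, 2026), and treated several populations (Raghunathan et al., 2017). In each case the distribution-free horizon remains of order $n\log n$. Longer extrapolations prescribe the form of the abundance distribution, through a power-law tail (Favaro and Naulet, 2023) or a prior (Camerlenghi et al., 2024; Stolf et al., 2026).

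Ecological samples, however, come with covariates. The TRACE model of Stolf and Dunson (2024) lets the indicator that species $j$ occurs in sample $i$ be
$$y_{ij}=\mathbb 1(\alpha_j+x_i^\top\beta_j+\varepsilon_{ij}>0),\qquad \beta_j\sim N_q(\nu,\Psi),\qquad \varepsilon_i\sim N(0,\Sigma), \tag{1}$$
with a prior on the intercepts $\alpha_j$ that allows infinitely many species. On fungal data it predicted new species much better than Indian buffet processes did. Those authors also observe that real accumulation curves often need more flexibility than such priors allow. This raises the question of how far the regression structure in (1) supports extrapolation when the intercepts are left unrestricted.

This article answers that question. Consistent prediction is possible if and only if $\log m=o(\log^2 n)$. When $\log m$ is of order $\log^2n$, the minimax risk has an explicit limit that depends on the covariates through a single number.

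The mechanism is as follows. A species with intercept $-u$ occurs at $x$ with probability roughly $\exp[-u^2/\{2(1+x^\top\Psi x)\}]$. Mean richness along a gradient is thus a Laplace transform of the distribution of $u^2$, and $n$ samples resolve that distribution to about $1/\log n$ on the logarithmic scale. This holds even if no species is seen twice. Discoveries at horizon $m$ depend on $u$ through a smooth step whose width, on the same scale, is $(\log m)^{-1/2}$. The two widths agree when $\log m\asymp\log^2n$.

The argument draws on several earlier ideas. Elbers and Ridder (1982) used covariates to identify a mixing distribution through its Laplace transform in duration models. The Mellin analysis of Laplace inversion goes back to McWhirter and Pike (1978). Duality and complex analysis were applied to unseen species by Polyanskiy and Wu (2019) and Eriksson (2026), and Cai and Low (2011) expressed a sharp minimax constant as a best approximation error. To our knowledge, no earlier result determines the prediction horizon in a regression model for species occurrence.

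## 2 Prediction framework

### 2.1 Model specification

A *community* consists of a finite or infinite sequence of real intercepts $\alpha_j$ and a correlation matrix $\Sigma$. Data follow (1). The slopes are independent across species, are drawn once, and are shared by all samples. Covariates are independent, with known law $P$ for the $n$ observed samples and known law $Q$ for the $m$ future ones. A predictor may use $x_1,\dots,x_n$ and the unordered non-zero columns of the observed matrix. The mean $\nu$ and the positive definite matrix $\Psi$ are fixed, and are taken as known except in Theorem 2.

Suppose that $P$ has compact support $\mathcal X\ne\{0\}$. Put
$$b(x)=x^\top\nu,\quad s(x)=x^\top\Psi x,\quad s_*=\max_{\mathcal X}s,\quad d(x)=s_*-s(x),\quad h=\frac{s_*}{1+s_*},$$
and let $b_*$ be the maximum of $b$ on $\{x\in\mathcal X:d(x)=0\}$. Thus $h$ is the share of latent variance due to species-specific slopes at the most extreme site. We impose two conditions, with constants $C_0\ge1$ and $k\ge0$.

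**Condition 1.** We have $b\le b_*+C_0d$ on $\mathcal X$ and, for $0<r\le1$,
$$r^k/C_0\le Q(d\le r,\ b\ge b_*-C_0r)\le Q(d\le r)\le C_0r^k.$$

**Condition 2.** Let $x\sim Q$, and let $\tau$ be independent and uniform on $(1/2,1)$. The laws of $x$ and $\tau x$ are both at most $C_0P$.

The first condition asks for regularity at the edge of the design. The second says that the survey covers the future sites and a gradient leading to them. Both hold in the following cases.

* *Regional design.* Here $P=Q$ has a density bounded above and below on a convex polytope with the origin in its interior, such as a box of centred covariates. The maximizers of $s$ are vertices and $d$ is comparable to the distance from them, so $k=q$.
* *Transect design.* Future samples are taken at a site $x_*\neq0$. The law $P$ gives mass $1/2$ to $x_*$ and is otherwise uniform on the segment from $0$ to $x_*$. Here $k=0$.

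Let $n_{i+}=\sum_jy_{ij}$ be the richness of sample $i$, and fix $\gamma>0$. The class $\mathcal C_n$ contains all communities with
$$E_Q(n_{i+})\le\gamma,\qquad E_P(n_{i+}^2)\le B_n,$$
where the subscript gives the law of the covariate. The minimax risk is
$$\mathcal R_{n,m}=\inf_{\hat\Delta}\ \sup_{\mathcal C_n}\ m^{-1}\big\{E(\hat\Delta-\Delta_{m|n})^2\big\}^{1/2}.$$
Throughout, $n\to\infty$ and
$$B_0(\log m)^{2k}\le B_n=n^{o(1)},\qquad m/(nB_n^{1/2})\to\infty, \tag{2}$$
where $B_0$ is a large constant determined by $\gamma,\nu,\Psi$ and the design. On a transect one may take $B_n=B_0$, so that the class does not depend on $n$. In a regional design the rarest species concentrate near a vertex, and $B_n$ must grow slowly for the class to contain appreciable numbers of them. The first inequality in (2) is needed only for lower bounds.

### 2.2 The horizon and the limiting risk

Proofs of all results are in the supplementary materials. Let $\Phi$ be the standard normal distribution function, and define
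$$\mathcal E(\zeta)=\inf_g\ \sup_{y\in\mathbb R}|\Phi(y)-g(y)|,$$
where $g$ ranges over bounded real functions with Fourier transform supported in $[-\zeta,\zeta]$. Set $\mathcal E(\infty)=0$. Lemma 3 shows that $\mathcal E$ is continuous on $[0,\infty]$ and positive for finite $\zeta$, that $\mathcal E(0)=1/2$, and that $\log\mathcal E(\zeta)\sim-\zeta^2/2$ as $\zeta\to\infty$.

**Theorem 1.** *Assume Conditions 1 and 2, and suppose that*
$$\zeta_n=\frac{(2h)^{1/2}\log n}{\pi(\log m)^{1/2}}\longrightarrow\zeta\in[0,\infty].$$
*Then $\mathcal R_{n,m}\to\gamma\,\mathcal E(\zeta)$. In particular, $\mathcal R_{n,m}\to0$ if and only if $\log m=o(\log^2n)$.*

Every polynomial horizon $m=n^a$ is therefore within reach, however weak the covariate effects are. The transition occurs at $m=n^{c\log n}$. Far beyond it, no method improves asymptotically on the constant guess $\gamma m/2$. The limit does not involve $\nu$, $q$ or the design density, except through $h$.

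### 2.3 Construction of the predictor and hyperparameter estimation

Suppose $\zeta>0$ and fix $\epsilon>0$. Lemma 3 provides a real Schwartz function $\psi$ of integral one with two properties. Its transform $\hat\psi(\xi)=\int\psi(y)e^{\mathrm i\xi y}dy$ vanishes outside $[-\zeta_1,\zeta_1]$ for some $\zeta_1<\zeta$. Its primitive $G(y)=\int_{-\infty}^y\psi$ is within $\mathcal E(\zeta)+\epsilon$ of $\Phi$.

Choose $\eta>0$ with $(1+2\eta)\zeta_1<\zeta$, and put
$$U=b_*+(1+s_*)(2\log m)^{1/2},\qquad \sigma^2=s_*(1+s_*),$$
$$V=(\tfrac12+\eta)U^2-\frac{s_*-1}{2s_*}\,b_*U,\qquad \rho=\frac{\sigma U}{V},\qquad t_0=U^{-1/2}.$$
Define $\tau(t)$, with $\tau(0)=1$, by $\{1+\tau(t)^2s_*\}^{-1}=(1+s_*)^{-1}+t$. Let
$$\mu(t)=\frac{e^{-\eta U^2t}}{2\pi}\int\hat\psi(\rho\omega)\frac{V(Vt)^{\mathrm i\omega}}{\Gamma(2+\mathrm i\omega)}\,d\omega,$$
which is real for $t>0$. By Condition 2, there is a bounded function $w$ such that, for all bounded $f$,
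$$\int fw\,dP=\int\Big[f(x)-\int_0^{t_0}\mu(t)f\{\tau(t)x\}\,dt\Big]Q(dx).$$
The predictor is
$$\hat\Delta=\frac mn\sum_{i=1}^nw(x_i)\,n_{i+},\quad\text{truncated to }[0,\gamma m]. \tag{3}$$
Its limiting risk is at most $\gamma\{\mathcal E(\zeta)+\epsilon\}$. It uses only the number of species in each sample, and needs no estimate of $\Sigma$.

The hyperparameters enter (3) only through $s_*$ and $b_*$. A small group of moderately common species suffices to learn them.

**Theorem 2.** *Consider a regional design with $\zeta_n\to\zeta\in(0,\infty]$. Let $\mathcal C_n'$ contain the communities of $\mathcal C_n$ that have at least $(\log n)^3$ species with $\alpha_j\ge-(\log n)^{1/5}$. The minimax risk over $\mathcal C'_n$ also tends to $\gamma\mathcal E(\zeta)$. For each $\epsilon>0$ there is a predictor, not involving $\nu$ or $\Psi$, whose maximum risk over $\mathcal C_n'$ has upper limit at most $\gamma\mathcal E(\zeta)+\epsilon$ for every $\nu$ and $\Psi$.*

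The extra requirement is mild. Under the TRACE prior, the number of intercepts above $-A$ is in the limit Poisson, with mean proportional to $e^A$ by Proposition 3 of Stolf and Dunson (2024). The requirement then holds with probability tending to one.

### 2.4 Rates of convergence

For centred slopes, the choice made by Stolf and Dunson in their data analysis, the transect design permits a finer result.

**Theorem 3.** *Consider the transect design with $\nu=0$. If $\log m/\log n\to\infty$ and $\log m=o(\log^2n/\log\log n)$, then*
$$\mathcal R_{n,m}=\exp\Big[-\{1+o(1)\}\frac{h\log^2n}{\pi^2\log m}\Big].$$

A diagonal argument gives the following consequence. For each $\epsilon>0$ and all sufficiently large fixed $a$, the risk at $m=n^a$ eventually lies between $n^{-(1+\epsilon)h/(\pi^2a)}$ and $n^{-(1-\epsilon)h/(\pi^2a)}$. The classical rate has the form $n^{-c/t}$ with $t=m/n$. The gradient replaces $t$ by $\log m/\log n$.

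## 3 The roles of the gradient and the link

Random slopes smooth the distribution of occurrence probabilities even at a single site. The next result shows that this smoothing does not account for Theorem 1, and that the link function matters.

**Proposition 1.** *(i) If $P=Q$ is a point mass and $m\ge n^4$, then $\mathcal R_{n,m}\to\gamma/2$. (ii) Under Conditions 1 and 2, if the residuals in (1) have standard logistic instead of normal margins and $m/n^2\to\infty$, then $\mathcal R_{n,m}\to\gamma/2$.*

Part (i) has a consequence for survey design. Suppose the aim is to predict discoveries at $x_*$ at horizon $n^4$. In the worst case, taking all $n$ samples at $x_*$ is no better than taking none. Moving half of them along a transect makes the prediction consistent.

## 4 Discussion

In the infinite probit model, covariates carry information about rarity that frequency counts do not contain. Theorem 1 measures this information exactly: it lengthens the horizon from $n\log n$ to $n^{\log n}$, without a model for the intercepts.

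The results have limitations. They are asymptotic in $\log n$, and we make no claim about performance at current sample sizes. As in Orlitsky et al. (2016), error is measured relative to $m$ rather than to $\Delta_{m|n}$. The gain also relies on Gaussian tails. Probit and logistic links are often treated as interchangeable, yet Proposition 1 shows that they support very different extrapolations. Long-range forecasts from either model should therefore be checked for sensitivity to the link.

Several questions remain open. These include the exact horizon for designs with finitely many sites, the extension of Theorem 3 to $\nu\ne0$, and whether a posterior under a flexible prior for the intercepts attains the limit in Theorem 1.

## Supplementary materials

## S.1 Proofs

### S.1.1 Preliminary lemmas

Write $u_j=-\alpha_j$, $\bar\Phi=1-\Phi$, $\varphi=\Phi'$, $\theta(x)=1/\{1+s(x)\}$ and $\theta_*=1-h$. For a species with intercept $-u$ and random slope $\beta$, define
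$$p_u(x)=E\,\bar\Phi(u-x^\top\beta)=\bar\Phi[\theta(x)^{1/2}\{u-b(x)\}],\qquad \pi_u=\int\bar\Phi(u-x^\top\beta)\,Q(dx),$$
$$\bar p(u)=E(\pi_u),\qquad p^{(2)}(u)=\max_{x\in\mathcal X}E\{\bar\Phi(u-x^\top\beta)^2\},\qquad Z(u)=e^{-\theta_*(u-b_*)^2/2}.$$
Let $Q_u$ have density $p_u/\bar p(u)$ with respect to $Q$. On $\mathcal C_n$ we have $\sum_j\bar p(u_j)\le\gamma$. Constants $c,C>0$ may depend on fixed quantities, but not on $n$ or on the community.

**Lemma 1.** *Under Condition 1, the following hold as $u\to\infty$.*

*(i) On $\mathcal X$,*
$$|p_u(x)/Z(u)|\le C|u|^{-1}\exp\{-c|u|^2d(x)-c|u|\,|b(x)-b_*|\}.$$
*This also holds for complex $u$ in any sector $|\arg u|\le\pi/4-\epsilon$. For real $u$ the reverse inequality holds with $c$ and $C$ exchanged.*

*(ii) $\bar p(u)\asymp u^{-2k-1}Z(u)$ and $\{\log(\bar p/Z)\}'(u)\to0$.*

*(iii) $Q_u(u^2d>r)\le Ce^{-cr}$ for $r>0$, and $b(x)\to b_*$ in $Q_u$-probability.*

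*(iv) $p^{(2)}(u)\le Ce^{-cu^2}\bar p(u)$.*

*Proof.* We have $\bar\Phi(a)\sim\varphi(a)/a$ as $|a|\to\infty$ with $|\arg a|\le\pi/2$ (Abramowitz and Stegun, 1964, 7.1.23). Hence
$$\log|up_u(x)/Z(u)|=-\tfrac12\{\theta(x)-\theta_*\}\operatorname{Re}u^2+\{\theta(x)b(x)-\theta_*b_*\}\operatorname{Re}u+O(1).$$
Now $\theta-\theta_*\asymp d$, $\theta b-\theta_*b_*=\theta_*(b-b_*)+O(d)$, and $b-b_*\le2C_0d-|b-b_*|$. This gives (i).

Condition 1 implies $\int e^{-cu^2d}dQ\le Cu^{-2k}$. Together with its lower bound at $r=u^{-2}$, this gives the order of $\bar p$ and then (iii). The derivative in (ii) is the $Q_u$-mean of a quantity that is $O(ud+|b-b_*|+1/u)$, so it tends to zero.

Finally, if two independent residuals both exceed $u-x^\top\beta$, so does their mean. Hence
$$E\{\bar\Phi(u-x^\top\beta)^2\}\le\bar\Phi\big[\{u-b(x)\}/\{s(x)+1/2\}^{1/2}\big],$$
which gives (iv). ∎

Put $f_m(u)=E\{1-(1-\pi_u)^m\}/m$ and $\Theta=\sum_j\bar p(u_j)\Phi\{(u_j-U)/\sigma\}$.

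**Lemma 2.** *Assume Condition 1 and $Q\le C_0P$. Uniformly on $\mathcal C_n$,*
$$\Big\|\Delta_{m|n}/m-\sum_jf_m(u_j)\Big\|_2\le C(B_n/m)^{1/2}+nB_n^{1/2}/m, \tag{S.1}$$
*and $\sum_jf_m(u_j)-\Theta\to0$.*

*Proof.* Let $K$ be the number of species in the future samples. Then $E(K)=m\sum_jf_m(u_j)$ and $0\le K-\Delta_{m|n}\le\sum_{i\le n}n_{i+}$. Deleting a sample changes $K$ by at most its richness. By the Efron–Stein inequality, the variance of $K$ given the slopes therefore has mean at most $C_0mB_n$. The conditional mean of $K$ is a sum of independent terms in $[0,1]$, so its variance is at most $m\gamma$. This proves (S.1).

It remains to show that $f_m(u)/\bar p(u)-\Phi\{(u-U)/\sigma\}\to0$ along any sequence $u=u(m)$. If $u$ is bounded above, both terms tend to zero. So let $u\to\infty$, draw $x\sim Q$, and condition on $x^\top\beta+\varepsilon>u$. Under this conditional law, $f_m(u)/\bar p(u)$ is the mean of $\{1-(1-\pi_u)^m\}/(m\pi_u)$. This quantity lies between $1-m\pi_u$ and $\min\{1,1/(m\pi_u)\}$.

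Conditionally, $x\sim Q_u$ and the overshoot above $u$ is $O_p(1/u)$. Regressing $\varepsilon$ on $x^\top\beta+\varepsilon$ and using Lemma 1(iii) gives
$$a:=u-x^\top\beta=\theta_*(u-b_*)+h^{1/2}N+o_p(1),$$
with $N$ standard normal.

We claim that $\log\pi_u=\log\bar\Phi(a)+O_p(\log u)$. The pair $(x,\beta)$ has density $\bar\Phi(a)/\bar p(u)$ relative to its unconditional law, so $\mathrm{pr}\{\bar\Phi(a)<\epsilon\pi_u\}\le\epsilon$. For the other direction, cut $\mathcal X$ into $O(u^{2q})$ cells of diameter at most $u^{-2}$. Since $dQ_u/dQ\le Cu^{2k}$, with probability tending to one the cell of $x$ has $Q$-mass at least $u^{-2q-2k-1}$. Also $|\beta|\le Cu$ with probability tending to one, by the Gaussian tail bound and Lemma 1(ii). Then $\bar\Phi(u-x'^\top\beta)\ge c\bar\Phi(a)$ for all $x'$ in that cell, which proves the claim.

It follows that $(-2\log\pi_u)^{1/2}=a+o_p(1)$. Therefore
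$$f_m(u)/\bar p(u)=\mathrm{pr}\{\theta_*(u-b_*)+h^{1/2}N>(2\log m)^{1/2}\}+o(1)=\Phi\{(u-U)/\sigma\}+o(1).\qquad∎$$

Below, the spectrum of a function is the support of its Fourier transform.

**Lemma 3.** *The function $\mathcal E$ has the properties listed in Section 2.2, and the function $\psi$ of Section 2.3 exists. For finite $\zeta$, $\mathcal E(\zeta)=\sup\int\phi\Phi$, the supremum being over real Schwartz functions $\phi$ with $\|\phi\|_1=1$ and compact spectrum disjoint from $[-\zeta,\zeta]$.*

*Proof.* The bounded functions that annihilate all such $\phi$ are exactly those with spectrum in $[-\zeta,\zeta]$. The last assertion is therefore the Hahn–Banach theorem. It implies continuity at zero, where only constants are admissible and $\mathcal E(0)=1/2$. Continuity on $(0,\infty)$ follows by dilating $g$.

Truncating the formula $\Phi(y)=1/2+\pi^{-1}\int_0^\infty\xi^{-1}\sin(\xi y)e^{-\xi^2/2}d\xi$ gives $\mathcal E(\zeta)\le e^{-\zeta^2/2}/(\pi\zeta^2)$. Take an even Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$ and with $\hat\chi\ge0$ supported in $[-1,1]$. Taking $\phi$ proportional to $-[\chi(y)\cos\{(\zeta+2)y\}]'$ gives $\mathcal E(\zeta)\ge ce^{-(\zeta+3)^2/2}/(1+\zeta)$.

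To construct $\psi$, choose $0<\zeta'<\zeta$ and a function $g$ with spectrum in $[-\zeta',\zeta']$ that is within $\mathcal E(\zeta)+\epsilon/2$ of $\Phi$. Let $g_0$ be the primitive of a real Schwartz function with integral one and spectrum in the same interval. Put $G(y)=g_0(y)+\chi(\delta y)\{g(y)-g_0(y)\}$. Then
$$|G-\Phi|\le|g-\Phi|+\{1-\chi(\delta y)\}|g_0-\Phi|,$$
and the last term tends to zero uniformly as $\delta\to0$. All derivatives of $g$ are bounded, by Bernstein's inequality. Hence $\psi=G'$ is as required for small $\delta$. ∎

We also need a bound for a fixed slope. Integration along a horizontal line and log-concavity of $\bar\Phi$ give, for real $a$ and complex $z$,
$$|\bar\Phi(a+z)|\le e^{|z|^2/2}\,\bar\Phi(a+\operatorname{Re}z)\le\bar\Phi(a)\exp\Big\{\frac{|z|^2}2-\frac{\varphi(a)}{\bar\Phi(a)}\operatorname{Re}z\Big\}.$$
Moreover $\varphi(a)/\bar\Phi(a)\le1+\max(a,0)$. Let $T\ge1$, $u\le T$ and $|W|\le T$, and put $F(t)=\bar\Phi\{u-\tau(t)W\}/\bar\Phi(u-W)$. With $\kappa=-F'(0)$, it follows that on a fixed disc about zero
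$$|\kappa|\le CT^2,\qquad|F(t)e^{\kappa t}|\le\exp(CT^2|t|^2). \tag{S.2}$$

### S.1.2 Proof of Theorem 1: upper bound

For $\zeta=0$, the constant $\gamma m/2$ suffices by Lemma 2. Let $\zeta>0$.

With a view to Theorem 2, we allow (3) to be computed from non-random values $(\tilde s,\tilde b)$ in place of $(s_*,b_*)$, provided that
$$(\log m)^{1/2}|\tilde s-s_*|+|\tilde b-b_*|\to0. \tag{S.3}$$
This changes $U$, $\sigma$ and $\Theta$ by $o(1)$, so we keep the same symbols.

The integral defining $\mu$ runs over $|\omega|\le\Omega=\zeta_1/\rho=O(U)$, and $\pi\Omega\sim(1+2\eta)(\zeta_1/\zeta_n)\log n$. Since $|\Gamma(2+\mathrm i\omega)|\asymp(1+|\omega|)^{3/2}e^{-\pi|\omega|/2}$,
$$\|\mu\|_\infty+\|w\|_\infty\le CVe^{\pi\Omega/2}\le\min(e^{CU},n^{1/2-c}). \tag{S.4}$$

**Lemma 4.** *Fix $A>0$. Let $\kappa$ be real with $\lambda=\kappa+\eta U^2\ge\eta U^2/2$, and put $D=A\lambda/U$. Suppose that $F$ is analytic on $|t|\le t_0$ and satisfies $|F(t)e^{\kappa t}-1|\le D|t|^2e^{D|t|^2}$ there. Then, uniformly in $\kappa$ and $F$,*
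$$1-\int_0^{t_0}\mu(t)F(t)\,dt=G\{\rho^{-1}\log(\lambda/V)\}+o(1).$$

*Proof.* Put $\ell=\log(\lambda/V)$, which is bounded below. The gamma integral and Fourier inversion give
$$\int_0^\infty\mu(t)e^{-\kappa t}dt=\frac1{2\pi}\int\hat\psi(\rho\omega)\frac{e^{-(1+\mathrm i\omega)\ell}}{1+\mathrm i\omega}d\omega=\int_{\ell/\rho}^\infty\psi(y)e^{-\rho y}dy=1-G(\ell/\rho)+O(\rho).$$
The range $t>t_0$ contributes $O(e^{CU-\lambda t_0})=o(1)$.

It remains to bound the contribution of $F_0(t)=e^{-\lambda t}\{F(t)e^{\kappa t}-1\}$. Take $0\le\omega\le\Omega$; negative $\omega$ is symmetric. Replace $[0,t_0]$ by the radius with argument $\pi/2-1/(1+\omega)$, followed by the arc $|t|=t_0$. In the enclosed sector $\operatorname{Re}t\ge c|t|/(1+\omega)$. Since $t_0\to0$, we have $D|t|^2\le\lambda\operatorname{Re}t/2$ there, and so $|F_0(t)|\le D|t|^2e^{-\lambda\operatorname{Re}t/2}$.

On the radius, $|t^{\mathrm i\omega}/\Gamma(2+\mathrm i\omega)|\le C(1+\omega)^{-3/2}$. Its contribution is therefore at most
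$$CV(1+\omega)^{-3/2}D\{(1+\omega)/\lambda\}^3\le C(1+\omega)^{3/2}U^{-3},$$
which integrates over $\omega\le\Omega$ to $O(U^{-1/2})$.

On the arc, put $\delta=\pi/2-\arg t\ge c/U$. The integrand is at most $CVD\exp(\omega\delta-\lambda t_0\delta/\pi)$. As $\Omega=o(\lambda t_0)$, the total contribution of the arcs is at most $\lambda^{C}\exp(-c\lambda U^{-3/2})$. This tends to zero uniformly in $\lambda\ge\eta U^2/2$. ∎

Given the slopes, the samples are independent, and $n^{-1}\sum_iw(x_i)n_{i+}$ has mean $\sum_jX_j$, where
$$X_j=\int\Big[\bar\Phi(u_j-x^\top\beta_j)-\int_0^{t_0}\mu(t)\bar\Phi\{u_j-\tau(t)x^\top\beta_j\}dt\Big]Q(dx).$$
The deviation from this mean has $L^2$ norm at most $\|w\|_\infty(B_n/n)^{1/2}=O(n^{-c})$, whatever $\Sigma$ is. Call species $j$ common if $u_j\le(A_1U)^{1/2}$ and rare otherwise, where $A_1$ is a large constant.

*Common species.* By Lemma 1(ii) there are at most $e^{CA_1U}$ of them. For a large constant $A_2$, all of them have $|\beta_j|\le A_2U^{1/2}$, except on an event of probability at most $e^{-U}$. Then (S.2) applies with $W=x^\top\beta_j$ and $T^2=O(U)$. The function $F(t)e^{\kappa t}-1$ is bounded on $|t|\le t_0$ and has a double zero at the origin. By the Schwarz lemma it is $O(U|t|^2)$.

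Lemma 4 thus applies with $\lambda/V\to2\eta/(1+2\eta)<1$, and gives $|X_j|\le o(1)\pi_{u_j}$. Since $E\sum_j\pi_{u_j}\le\gamma$, common species contribute $o_p(1)$ to $\sum_j X_j$. They contribute $o(1)$ to $\Theta$.

*Rare species.* The $X_j$ are independent. By Lemma 1(iv) and (S.4), their sum has variance at most $e^{CU-cA_1U}\le e^{-2U}$.

To compute $E(X_j)$, write $u=u_j$. Since $d(\tau x)\ge d(x)$, Lemma 1 shows that the points with $u^2d(x)>A_1U$ contribute at most $e^{CU-cA_1U}\bar p(u)=o\{\bar p(u)\}$. For the other points, put $F(t)=p_u\{\tau(t)x\}/p_u(x)$ and $\tilde\theta=1/(1+\tilde s)$. On a fixed disc, $1/\{1+\tau(t)^2s(x)\}=\tilde\theta+t+O(|s(x)-\tilde s|)$. Therefore
$$\log F(t)=-u^2t/2+ub(x)\{\tau(t)(\tilde\theta+t)-\tilde\theta\}+O(1+u^2|s(x)-\tilde s|).$$
Cauchy's estimates give $\log F(t)=-\kappa t+O\{(u+u^2|s(x)-\tilde s|)|t|^2\}$, where
$$\kappa=\frac{u^2}2-\frac{\tilde s-1}{2\tilde s}\,ub(x)+O(1+u^2|s(x)-\tilde s|).$$
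Here $u^2|s(x)-\tilde s|\le A_1U+u^2/U$. So $\lambda\ge\eta U^2/2$ and $\lambda\asymp u^2+U^2$, and Lemma 4 applies.

Under $Q_u$, Lemma 1(iii) and (S.3) give
$$\lambda-V=(u^2-U^2)/2+O(|u-U|)+o_p(u+u^2/U).$$
If $u-U$ stays bounded, then $\rho^{-1}\log(\lambda/V)=(u-U)/\sigma+o_p(1)$. If $u-U\to\pm\infty$, then $\rho^{-1}\log(\lambda/V)\to\pm\infty$ in probability. Hence, uniformly over rare species,
$$\big|E(X_j)/\bar p(u_j)-\Phi\{(u_j-U)/\sigma\}\big|\le\|G-\Phi\|_\infty+o(1).$$

Summing over species gives $|\hat\Delta/m-\Theta|\le\gamma\{\mathcal E(\zeta)+\epsilon\}+o_p(1)$, uniformly on $\mathcal C_n$. Both $\hat\Delta/m$ and $\Theta$ lie in $[0,\gamma]$. Lemma 2 now yields $\limsup\mathcal R_{n,m}\le\gamma\{\mathcal E(\zeta)+\epsilon\}$. ∎

### S.1.3 Proof of Theorem 1: lower bound

All communities in this subsection have $\Sigma=I$. We use the two-point inequality: if two laws of the data are at total variation distance $o(1)$, and a parameter takes values $2a$ apart under them, then every estimator has root mean square error at least $\{1-o(1)\}a$ under one of them.

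**Lemma 5.** *Consider the experiment in which, given the covariates, the samples contain independent $\mathrm{Poi}\{\sum_jp_{u_j}(x_i)\}$ numbers of species and no species occurs twice. Its total variation distance from the data is at most $Cn^2\sum_jp^{(2)}(u_j)$.*

*Proof.* Given the covariates, the columns are independent. Compare column $j$ with a vector of independent $\mathrm{Poi}\{p_{u_j}(x_i)\}$ variables. By the Cauchy–Schwarz inequality, both have sum at least two with probability at most $n^2p^{(2)}(u_j)$. Both equal the $i$th unit vector with probability $p_{u_j}(x_i)+O\{np^{(2)}(u_j)\}$. Summing these errors over $i$ and $j$ proves the lemma. ∎

We *round* a finite measure $\Pi$ on $[cU,\infty)$ to a community by requiring that $\#\{j:u_j\le u\}=\lfloor\Pi(-\infty,u]\rfloor$ for all $u$. For decreasing $f\ge0$,
$$0\le\int f\,d\Pi-\sum_jf(u_j)\le f(cU). \tag{S.5}$$

**Lemma 6.** *Suppose that $\omega=\omega_n$ satisfies $\liminf\pi\omega/\log n>1$ and $U=O(\omega)$, and that $\log n=o(U^2)$. Let $\eta>0$ be sufficiently small and $\ell_0=(2/\eta)^{1/2}$. Let $H=H_n$ be entire, with*
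$$|H(\ell)|\le U^{O(1)}e^{-\omega\operatorname{Im}\ell}\qquad(|\operatorname{Re}\ell|\le\ell_0,\ 0\le\operatorname{Im}\ell\le\pi/2).$$
*Writing $u=Ue^{\ell/2}$, let $\Pi_\pm$ be the positive and negative parts of the measure*
$$\operatorname{Re}H(\ell)\,e^{-\eta\omega\ell^2}Z(u)^{-1}d\ell,\qquad|\ell|\le\ell_0,$$
*regarded as measures in $u$. Let $\Pi_0$ be an atom of size $\epsilon\gamma/\{2\bar p(\eta'U)\}$ at $\eta'U$, where $\epsilon>0$ is fixed. If $\eta'>0$ is sufficiently small, the communities obtained by rounding $\Pi_0+\Pi_\pm$ generate data at total variation distance $o(1)$.*

*Proof.* Put $R_\pm(x)=\int p_u(x)\,d(\Pi_0+\Pi_\pm)$. By Lemma 1(iv), Lemma 5 and (S.5), we may replace the data by Poisson counts with means $R_\pm(x_i)$. The cost is $n^2U^{O(1)}e^{-cU^2}=o(1)$.

The difference $R_+(x)-R_-(x)$ is the real part of the integral of $H(\ell)e^{-\eta\omega\ell^2}p_u(x)/Z(u)$ over $[-\ell_0,\ell_0]$. Move this segment to the other three sides of the rectangle of height $\pi/2-\eta$. On these sides $|\arg u|\le\pi/4-\eta/2$, so Lemma 1(i) applies. Also $|e^{-\eta\omega\ell^2}|\le\exp[\eta\omega\{3-(\operatorname{Re}\ell)^2\}]$. Hence, for some $c_1=c_1(\eta)>0$,
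$$|R_+(x)-R_-(x)|\le U^{O(1)}\exp\{-(\pi/2-4\eta)\omega-c_1U^2d(x)\}.$$
By Lemma 1, the atom ensures that $R_-(x)\ge c\exp\{-C\eta'^2U^2d(x)-C\eta'U\}$, with $C$ independent of $\eta$ and $\eta'$. Choose $\eta'\le\eta$ with $C\eta'^2\le2c_1$. The Kullback–Leibler divergence between the two Poisson experiments is then at most
$$n\sup_x\frac{\{R_+(x)-R_-(x)\}^2}{R_-(x)}\le nU^{O(1)}e^{-(\pi-C'\eta)\omega},$$
with $C'$ independent of $\eta$. This tends to zero for small $\eta$. ∎

Now let $\zeta<\infty$. By Lemma 3, choose $\phi$ with $\|\phi\|_1=1$ and $\int\phi\Phi\ge\mathcal E(\zeta)-\epsilon$, and with spectrum in $\{|\xi|\ge\zeta_2\}$ for some $\zeta_2>\zeta$. Its positive and negative parts each have integral $1/2$. Write $\phi=2\operatorname{Re}\phi_1$, where $\phi_1$ is a superposition of the functions $e^{\mathrm i\xi y}$ with $\xi\ge\zeta_2$. Then $\phi_1$ is entire and $|\phi_1(y)|\le Ce^{-\zeta_2\operatorname{Im}y}$ in the upper half-plane. Set
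$$\rho_0=\frac{2\sigma}U,\qquad\omega=\frac{\zeta_2}{\rho_0},\qquad H(\ell)=\frac{4\gamma(1-\epsilon)Z(U)}{\rho_0\,\bar p(U)}\,\phi_1(\ell/\rho_0).$$
Lemma 6 applies because $\pi\omega/\log n\sim\zeta_2/\zeta_n$.

By Lemma 1(ii), the ratio $\bar p(u)Z(U)/\{Z(u)\bar p(U)\}$ is bounded for $|\ell|\le\ell_0$. For $\ell=\rho_0y$ with $y$ fixed, it tends to one, and $(u-U)/\sigma\to y$. Dominated convergence gives
$$\int\bar p\,d\Pi_\pm\to\gamma(1-\epsilon),\qquad\int\bar p(u)\,\Phi\Big(\frac{u-U}\sigma\Big)d(\Pi_+-\Pi_-)\to2\gamma(1-\epsilon)\int\phi\Phi.$$
Since $p_u(x)\le Cu^{2k}\bar p(u)$, it also gives $R_\pm\le C\gamma U^{2k}$ for large $n$, with $C$ depending only on $\nu,\Psi$ and the design. As $E(n_{i+}^2\mid x_i)\le R_\pm(x_i)+R_\pm(x_i)^2$, both rounded communities belong to $\mathcal C_n$.

By (S.5), applied to $\bar p(u)$ and to $\bar p(u)\bar\Phi\{(u-U)/\sigma\}$, rounding changes $\Theta$ by $o(1)$. Lemma 2 and the two-point inequality give $\liminf\mathcal R_{n,m}\ge\gamma(1-\epsilon)\{\mathcal E(\zeta)-\epsilon\}$. Letting $\epsilon\to0$ in both bounds proves the limit. The final assertion of the theorem follows by passing to subsequences. ∎

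### S.1.4 Proof of Theorem 2

Put $J=\lceil(\log n)^3\rceil$. For the lower bound, add $J$ independent species with intercept $-(\log n)^{1/5}$ to both communities above. Their total mean richness is $o(1)$ at every site, and the total variation distance does not increase.

For the upper bound, take balls of radius $n^{-1/(2q)}$ about $0$ and about $a e_1,\dots,ae_q$. Here the $e_l$ are the coordinate vectors and $a>0$ is small and fixed. All events asserted below have probability tending to one, uniformly on $\mathcal C_n'$. Each ball contains at least $cn^{1/2}$ samples.

Let $S$ be the set of species seen in the first $n_0=\lceil\exp\{(\log n)^{1/2}\}\rceil$ samples of the central ball. Let $S'$ be the set obtained from the same residuals with these covariates replaced by zero. Then $S'$ is independent of the slopes. For $\theta_*<\theta'<1$ we have $\varphi(u-v)\le\exp(-\theta'u^2/2+Cv^2)$. With Lemma 1(ii), this gives
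$$E|\bar\Phi(u-x^\top\beta)-\bar\Phi(u)|\le C|x|\,\bar p(u)$$
for all $u$ and all small $|x|$. Thus $\mathrm{pr}(S\ne S')\le Cn_0n^{-1/(2q)}\to0$.

Since $\bar\Phi(u)\le Ce^{-cu^2}\bar p(u)$ for $u>0$, the set $S'$ contains no species with $u_j>(\log n)^{1/3}$. It has at least $J$ members, because $J$ species satisfy $\bar\Phi(u_j)\ge\exp\{-(\log n)^{2/5}\}$.

Select $J$ members of $S$ at random. Up to the event $S\ne S'$, their slopes form an independent $N_q(\nu,\Psi)$ sample, and all have norm below $\log\log n$. At most $\gamma/\bar p(0)=O(1)$ of them have $u_j<0$. For the others, occurrence probabilities in the balls lie in $[n^{-o(1)},1-n^{-o(1)}]$. Apply $\Phi^{-1}$ to their frequencies among the unused samples of each ball. By Hoeffding's inequality, this estimates $\alpha_j$ and $\alpha_j+a\beta_{jl}$, and hence $\beta_j$, to within $n^{-c}$.

Clip all the slope estimates at norm $\log\log n$. Their sample mean $\hat\nu$ and covariance $\hat\Psi$ then have error $O_p\{(\log n)^{-3/2}\}$. Let $\hat s$ be the maximum of $x^\top\hat\Psi x$ over the vertices. Let $\hat b$ be the maximum of $x^\top\hat\nu$ over those vertices with $x^\top\hat\Psi x\ge\hat s-1/\log n$. Round both to a grid of mesh $(\log n)^{-2}$.

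The pair $(\hat s,\hat b)$ then lies in a non-random set of $O(\log^2n)$ points within $(\log n)^{-5/4}$ of $(s_*,b_*)$. These points satisfy (S.3) uniformly, since $\log m=O(\log^2n)$. Apply Section S.1.2 to each of them, defining common species by the true value of $U$. The random errors that depend on $(\tilde s,\tilde b)$ have $L^2$ norm $O(n^{-c}+e^{-U})$. A union bound therefore shows that the conclusion holds at $(\hat s,\hat b)$.

Finally, $\mathcal E$ is continuous on $[0,\infty]$. Take a finite grid of values of $\zeta$, starting at zero, such that $\mathcal E$ varies by less than a prescribed amount between consecutive values and beyond the last. Fix $(\psi,\eta)$ for each positive value, and use the constant predictor for zero. Then use the largest value not exceeding the plug-in estimate of $\zeta_n$, which is ratio consistent. ∎

### S.1.5 Proof of Theorem 3

Fix a small $\epsilon>0$. Write $e_n$ for any bound of the form $\exp\{-(1-C\epsilon)\zeta_n^2/2\}$ with $C$ absolute. By assumption $\log\log n=o(\zeta_n^2)$ and $\zeta_n^2=o(\log n)$. Powers of $\log n$ can therefore be absorbed in $e_n$, and negative powers of $n$ are negligible. By (S.1), it suffices to study estimation of $\sum_jf_m(u_j)$.

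*An integral representation.* Let $W\sim N(0,s_*)$ and $\varepsilon\sim N(0,1)$, and let $M$ be the maximum of $m-1$ standard normal variables, all independent. By symmetry of the $m$ future residuals,
$$f_m(u)=\mathrm{pr}(W+\varepsilon>u,\ \varepsilon>M). \tag{S.6}$$
Put $L=M^2/2$. With probability $1-O(m^{-\epsilon})$ we have $M>0$ and $|L/\log m-1|\le\epsilon$. Fix such an $M$. By monotonicity in $\varepsilon$, replacing $\varepsilon>M$ by $|\varepsilon|>M$ changes the probability in (S.6) by at most $\bar\Phi(M)\bar p(u)$.

Let $F_u(t)=p_u\{\tau(\theta_*^2t)x_*\}=\bar\Phi\{u(\theta_*+\theta_*^2t)^{1/2}\}$. The formula $\bar\Phi(u\theta^{1/2})=(\theta/2\pi)^{1/2}\int_u^\infty e^{-\theta y^2/2}dy$ shows that $|F_u(t)|\le C\bar p(u)$ for bounded $t$ with $\operatorname{Re}t\ge0$.

For $\operatorname{Re}z>-1$ and $t=z/(1+hz)$, a Gaussian calculation gives
$$E\{\mathbb 1(W+\varepsilon>u)e^{-z\varepsilon^2/2}\}=(1+z)^{-1/2}F_u(t).$$
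By Laplace inversion,
$$\mathrm{pr}(W+\varepsilon>u,\ |\varepsilon|\le M)=\frac1{2\pi\mathrm i}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}F_u(t)\frac{e^{zL}\,dz}{z(1+z)^{1/2}}. \tag{S.7}$$

Let $r=(1-4\epsilon)\log n/(\pi\log m)$. Then $r\to0$ and $hr^2\log m=(1-4\epsilon)^2\zeta_n^2/2$. On the circle $|t|=r$,
$$\operatorname{Re}z=(\operatorname{Re}t-hr^2)/|1-ht|^2. \tag{S.8}$$
Deform the contour in (S.7) to the image of the right half of this circle, continued by vertical half-lines in the $z$-plane. On the half-lines, $t$ is bounded and $\operatorname{Re}t=(\operatorname{Re}z+h|z|^2)/|1+hz|^2\ge0$. By (S.8) they contribute $O(e_n)\bar p(u)$.

Let $\Lambda(F)$ be the integral over the half-circle with $F$ in place of $F_u$, averaged over the admitted values of $M$. We have shown that
$$\bar p(u)-f_m(u)=\Lambda(F_u)+O(e_n)\bar p(u). \tag{S.9}$$

*Continuation from the real axis.* Let $r_1=\pi r/(2\epsilon)$ and $\delta=n^{-(1-\epsilon)/2}$. Let $v=A\log n$, with $A$ a constant. For $F$ analytic on the closed half-disc $\{|t|\le r_1,\operatorname{Re}t\ge0\}$, let $\|F\|$ be the supremum of $|F(t)e^{-vt}|$ there. We claim that
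$$|\Lambda(F)|\le e_n\Big(\|F\|+\delta^{-1}\int_0^{r_1}|F|\Big). \tag{S.10}$$

Normalize the bracket to one, and let $F_1(t)=\int_0^tF(t')e^{-vt'}dt'$. Then $|F_1|\le1$ on the half-disc and $|F_1|\le\delta$ on $[0,r_1]$. The maximum principle on each quarter-disc gives
$$\log|F_1(t)|\le\{1-(2/\pi)|\arg t|-\operatorname{Re}t/r_1\}\log\delta.$$
On $|t|=r$ this is at most $-(1-\epsilon)^2\log n\operatorname{Re}t/(\pi r)\le-(1+2\epsilon)\log m\operatorname{Re}t$.

Now $\Lambda(F)$ is the integral of $F_1'$ against the average of the kernel $e^{vt+zL}z'(t)/\{2\pi\mathrm iz(1+z)^{1/2}\}$. By (S.8) and $v=o(\log m)$, this kernel and its derivative are bounded by $e_n\exp\{(1+2\epsilon)\log m\operatorname{Re}t\}$. Integration by parts proves (S.10).

By the Hahn–Banach theorem, there is a function $\mu$ with $|\mu|\le\delta^{-1}$ such that
$$\Big|\Lambda(F)-\int_0^{r_1}\mu F\Big|\le e_n\|F\|. \tag{S.11}$$
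We apply this only to functions that are real on the real axis, so $\mu$ may be taken real.

*Upper bound.* Use the predictor (3) with this $\mu$, with $r_1$ in place of $t_0$, and with $\tau(\theta_*^2t)$ in place of $\tau(t)$. Its sampling error given the slopes is $O(n^{-c})$. Define $X_j$ as before, and now call a species rare if $u_j>(A_1\log n)^{1/2}$.

For rare species, (S.9) and (S.11) give $E(X_j)=f_m(u_j)+O(e_n)\bar p(u_j)$. By Lemma 1(iv), their sum has variance at most $1/n$ when $A_1$ is large.

There are $n^{O(1)}$ common species. They contribute at most $n^{O(1)}/m$ to $\sum_j f_m(u_j)$, which is negligible. With probability at least $1-1/n$, they all satisfy (S.2) with $T^2=O(\log n)$. For a suitable $A$, the corresponding functions obey
$$|F(t)|\le\exp\{A(|\operatorname{Re}t|+|t|^2)\log n\},\qquad|t|\le r_1.$$
Thus $\|F\|\le\exp\{o(\zeta_n^2)\}$. The integral defining $\Lambda(F)$, taken over the full circle, equals $F(0)=1$. By (S.8), its left half is $O(e_n)$. So (S.11) gives $|X_j|\le e_n\pi_{u_j}$. Since $E(\sum_j\pi_{u_j})^2\le\gamma+\gamma^2$, we conclude that $\mathcal R_{n,m}\le e_n$.

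*Lower bound.* Redefine $U=(1+s_*)\bar\Phi^{-1}(1/m)$, which changes it by a factor $1+o(1)$. Let $\omega=(1+\epsilon)\log n/\pi$, so that $U=o(\omega)$ and $\omega=o(U^2)$. With $u=Ue^{\ell/2}$, put
$$f(u)=\mathrm i\omega\ell-\eta\omega\ell^2,\qquad g(u)=e^{f(u)}.$$
Let $c_n$ be a complex number of modulus $U^{-C}$. The measure $\operatorname{Re}\{c_n(g'/Z)'\}du$ on $|\ell|\le\ell_0$ has the form required in Lemma 6. Indeed, $H$ is $c_ne^{\mathrm i\omega\ell}$ times a polynomial in $\ell,\omega,u$ and $1/u$. For large $C$, both resulting communities lie in $\mathcal C_n$.

By (S.6), $-f_m'(u)=(\theta_*/2\pi)^{1/2}Z(u)\,\mathrm{pr}(Y<u)$, where $Y=(1+s_*)M+Y_1$ and $Y_1\sim N(0,\sigma^2)$ is independent of $M$. Let $I$ be the range of $u$. Two integrations by parts give
$$\int_I f_m\,(g'/Z)'\,du=-(\theta_*/2\pi)^{1/2}E\{g(Y);Y\in I\}+O(U^{C}e^{-2\omega}). \tag{S.12}$$

Put $Y_0=(1+s_*)M-U$ and $a=\bar\Phi^{-1}(1/m)$. We have $\mathrm{pr}(M>a+y)\le e^{-ay}$ for $y\ge0$, and $\mathrm{pr}(M<a-y)\le\exp(-e^{ay/2}/2)$ for $0\le y\le a$. The range $M<0$ is negligible, so $E(e^{cU|Y_0|})\le C$. Since $|g|\le1$ on $I$, we may restrict the expectation in (S.12) to $|Y_0|,|Y_1|\le U/8$, at a cost $O(e^{-cU^2})$.

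We have $f'(U)=2\mathrm i\omega/U$, and $f''=O(\omega/U^2)=o(1)$ on the disc $|u-U|\le U/2$. By the contraction principle, the equation $z=\sigma^2f'(U+z)$ has a solution $z=\{1+o(1)\}2\mathrm i\sigma^2\omega/U$, and $z=o(U)$. Shift the integration over $Y_1$ by $z$. The connecting segments contribute $O(e^{-cU^2})$. A Taylor expansion about $U+z$ turns the remaining part into
$$\exp\Big\{f(U+z)-\frac{z^2}{2\sigma^2}\Big\}\,E\Big[\exp\Big\{\frac{zY_0}{\sigma^2}+o(1)(Y_0+Y_1)^2\Big\};\ |Y_0|,|Y_1|\le\frac U8\Big].$$
The expectation tends to one, by the exponential moment bound on $Y_0$. The first factor has modulus
$$\exp[-\{1+o(1)\}2\sigma^2\omega^2/U^2]=\exp[-\{(1+\epsilon)^2+o(1)\}\zeta_n^2/2].$$

Choose the phase of $c_n$ so that $c_n$ times (S.12) is positive. By (S.5), the two communities then have values of $\sum_jf_m(u_j)$ that differ by $\exp[-\{(1+\epsilon)^2+o(1)\}\zeta_n^2/2]$. The two-point inequality and (S.1) give the same lower bound for $\mathcal R_{n,m}$. Letting $\epsilon\to0$ completes the proof. ∎

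### S.1.6 Proof of Proposition 1

The bound (S.1) and Lemma 5 do not depend on the link. In particular, $\limsup\mathcal R_{n,m}\le\gamma/2$ in both parts. For the lower bounds, use communities of $\lfloor\gamma/\bar p(u)\rfloor$ independent species, all with intercept $-u$.

(i) Fix $a$ with $2(1+h)<a<4$, and compare $u=(1+s_*)(2a\log n)^{1/2}$ with $u=2U$. The bound in the proof of Lemma 1(iv) gives $p^{(2)}(u)/\bar p(u)\le n^{-a/(1+h)+o(1)}=o(n^{-2})$ in both cases. By Lemma 5, both experiments are within $o(1)$ of independent $\mathrm{Poi}(\gamma)$ counts. The values of $\Theta$ tend to $0$ and $\gamma$ respectively.

(ii) Under the logistic link, $p_u(x)=e^{-u}e^{b(x)+s(x)/2}\{1+O(e^{-u})\}$ and $p^{(2)}(u)=O(e^{-2u})$. Compare $e^u=nm^{1/2}$ with $e^u=m^2$. In both cases $n^2e^{-u}\to0$, so by Lemma 5 the data are within $o(1)$ of the same Poisson experiment. The first community has $o(m)$ species. For the second, the inequality $f_m\ge\bar p-mp^{(2)}$ gives $\sum_jf_m(u_j)\to\gamma$.

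In each part, the two-point inequality gives $\liminf\mathcal R_{n,m}\ge\gamma/2$. ∎
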